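# Learning Without Sharing the Context Need Not Amplify Errors in the Context Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central learner that knows the context distribution can solve a contextual linear bandit from one reward bit per round, without seeing any context or action. When the distribution is known only up to an error $\epsilon$, the best existing guarantee adds $\epsilon\sqrt d\,T$ to the regret, where $d$ is the dimension and $T$ the horizon. The factor $\sqrt d$ is unavoidable for general misspecified linear bandits. We show that here it can be removed. Our algorithm uses zero bits per context and has regret $\tilde O(d^3\sqrt T)+O(\epsilon T)$, with an absolute constant in the second term. The error $\epsilon$ is measured in Wasserstein distance and need not be known, and the true distribution may drift adversarially. The agents explore by randomizing between actions that the learner predicts to be equally good. We also show that greedy agents, as used by the existing algorithm, must pay the factor $\sqrt d$ up to logarithms, and that in high dimension every zero-bit protocol must pay $\epsilon T^{1-o(1)}$.

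## I. Introduction

Contextual linear bandits describe sequential decisions in which the features of the available actions change from one user to the next. In distributed deployments, these features are seen by transient agents and can be costly or sensitive to transmit. Hanna, Yang and Fragouli [1] showed that they need not be transmitted if the central learner knows their distribution. The learner broadcasts a vector $\theta$, the agent plays greedily for $\theta$, and a single reward bit comes back. The learner can compute the expected feature $X^\star(\theta)$ of the greedy action, so it faces an ordinary linear bandit, and the regret is $\tilde O(d\sqrt T)$.

A learner that never sees a context has no direct way to check its model of the contexts, so the cost of a wrong model matters. If $X^\star$ is known within $\epsilon$, Corollary 1 of [1] gives regret $\tilde O(d\sqrt T+\epsilon\sqrt d\,T)$. This is vacuous once $\epsilon\ge1/\sqrt d$. The factor $\sqrt d$ comes from misspecified linear bandits, where it cannot be improved [4], [5]. In the present problem, however, the rewards are exactly linear in features that the agent sees. Only the learner is misinformed.

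We therefore ask: *if no context is ever shared, must an error in the context distribution be amplified by the dimension?*

Our contributions are as follows.

**1.** No amplification is necessary. With at most $K$ actions per context, where $K=\infty$ is allowed, our algorithm has expected regret
$$O\big(\min\{K,d\}\,d^2\sqrt T\log^2T+\epsilon T\big).$$
It only requires each context distribution, given the past, to be within Wasserstein distance $\epsilon$ of the model. This covers contamination of an $\epsilon$ fraction of the population, for which the previous penalty was $\epsilon\sqrt d\,T$. It also covers small displacements of the features, for which the previous bound can be vacuous.

**2.** The reduction of [1] cannot achieve this, whichever linear bandit algorithm it calls. With greedy agents, every learner has regret $\tilde\Omega(T\min\{1,\epsilon\sqrt d\})$, even when the Wasserstein error and the error in $X^\star$ are both at most $\epsilon$.

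**3.** The term $\epsilon T$ is optimal up to a factor $T^{o(1)}$, already with two actions and in dimension $T^{o(1)}$.

Our coefficient of $\sqrt T$ is larger than that of [1]. Where both bounds apply, ours is the smaller one once $T\ge\tilde\Omega(\min\{K,d\}^2d^3/\epsilon^2)$. We do not know whether $\tilde O(d\sqrt T)+O(\epsilon T)$ is achievable.

**Related Work and Distinction.** The closest result is [1, Corollary 1], which to our knowledge has not been improved. The reduction was extended to unknown distributions in [2] and to Markovian contexts in [3]. The learner in [2] estimates $X^\star$ from observed contexts, and the misspecification bounds in both works retain the factor $\sqrt d$. Kirschner and Krause [6] also hide the context, but their actions cannot depend on it, so their benchmark is weaker.

Amplification has been reduced under sparsity [7], under misspecification proportional to the suboptimality gap [8], and for some kernels [9]. We assume no such structure. We use the agent's ability to tailor an experiment to a context that the learner never sees.

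Several of our tools are borrowed. Weighting by an inverse predicted gap goes back to Abe and Long [10], and our use of it to build a separating direction is closest to the Perspectron [11]. Extracting a vector from one reward follows [12], with a random-hemisphere encoding as in [13]. We use online gradient steps [14] and a stopping rule in the spirit of regret balancing [15]. Our first lower bound builds on the nearly orthogonal vectors of [4], [5]. The second adapts Feldman's construction for correlational queries [16].

**Paper organization.** Section II sets up the problem. Section III gives the algorithm and its guarantee, and Section IV the lower bounds. Complete proofs are in the appendices.

## II. Notation and Problem Formulation

**Notation.** We write $|z|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\|z\|_S=\sqrt{z^\top Sz}$. A compact set $A$ has support function $h_A(v)=\max_{a\in A}\langle a,v\rangle$ and width $W_A(v)=h_A(v)+h_A(-v)$. The width is a seminorm in $v$. The Hausdorff distance is $d_H$, and $\Theta-\Theta$ is the set of differences of points of $\Theta$. We set $0/0=0$, assume $T\ge2$, and fix measurable selections of all maximizers and designs.

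**Contextual Linear Bandits.** In round $t$ a new agent observes a nonempty compact set of at most $K$ feature vectors. We identify this context with its convex hull $A_t$. To play $a_t\in A_t$ means to pull a random arm whose expected feature is $a_t$. Given everything that precedes it, the reward $r_t$ has mean $\langle a_t,\theta_\star\rangle$, where $\theta_\star$ is unknown. The regret is
$$R_T=\sum_{t=1}^T\big(h_{A_t}(\theta_\star)-\langle a_t,\theta_\star\rangle\big).$$
We keep the normalization of [1], and write $\bar d=\min\{K,d\}$.

**Assumption 1.** $A_t\subseteq\mathbb B$, $\theta_\star\in\mathbb B$, and the rewards of all actions lie in $[0,1]$.

**Zero-Bit Protocols.** In each round the learner sends the agent a policy, which is a possibly randomized map from contexts to actions. As in [1], the downlink is free. The agent follows the policy and returns only a bit $\hat r_t\sim\mathrm{Bernoulli}(r_t)$.

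A protocol has *greedy agents* if every policy it sends plays a maximizer of $\langle\cdot,\theta\rangle$, for a vector $\theta$ chosen by the learner. Ties go to the maximizer of least norm. We denote the expected feature of this action by $X^\star(\theta)$.

**Approximate Knowledge of the Distribution.** The learner holds a model $\tilde{\mathcal P}$, a distribution on nonempty compact convex subsets of $\mathbb B$. We write $\tilde{\mathbb E}$ for expectation under the model, and $\mathbb E_t$ for expectation given the whole history before round $t$. The Wasserstein distance $\mathcal W(\mathcal P,\tilde{\mathcal P})$ is the minimum of $\mathbb E\,d_H(A,\tilde A)$ over couplings of the two distributions.

**Assumption 2.** Given the history, $A_t$ has a distribution $\mathcal P_t$ with $\mathcal W(\mathcal P_t,\tilde{\mathcal P})\le\epsilon$, and it is independent of the random choices that the protocol draws in round $t$.

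An adversary who knows $\theta_\star$ and the history may choose $\mathcal P_t$. In comparison, [1] assumes i.i.d. contexts and an estimate $\tilde X^\star$ with
$$\sup_\theta|X^\star(\theta)-\tilde X^\star(\theta)|\le\epsilon.\tag{1}$$
We take $\tilde X^\star$ to be the map computed from the model. A total variation error of $\epsilon/2$ implies both (1) and the Wasserstein bound. Moving every feature vector by at most $\epsilon$ implies only the latter.

**Example 1.** Let the context consist of the two arms $e_3/\sqrt2\pm z/2$, where $z$ is a unit vector in the plane of $e_1,e_2$. The model uses a vector $\tilde z$ at angle $\epsilon$ from $z$. The Wasserstein error is at most $\epsilon/2$. For any $\theta$ with $\langle z,\theta\rangle>0>\langle\tilde z,\theta\rangle$, however, $|X^\star(\theta)-\tilde X^\star(\theta)|=\cos(\epsilon/2)$.

**Goal.** Find a zero-bit protocol with regret $\mathrm{poly}(d,\log T)\sqrt T+C\epsilon T$, where $C$ is an absolute constant.

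**Optimal Design [17].** We use the Kiefer–Wolfowitz theorem in the following form. If a nonempty compact set $Y$ spans at most $n$ dimensions, there is a finitely supported distribution $\mu$ on $Y$, called a *design*, such that
$$zz^\top\preceq n\,\mathbb E_{y\sim\mu}[yy^\top]\qquad\text{for all }z\in Y.\tag{2}$$

## III. Contextual Linear Bandits with Approximately Known Context Distribution

**Main Idea.** Let $\theta$ be the learner's estimate and $u=\theta_\star-\theta$. By randomizing between two actions with difference $z$, the agent makes the reward sensitive to $\langle z,\theta_\star\rangle$. To improve $\theta$, the learner needs the residual $\langle z,\theta_\star\rangle-\langle z,\theta\rangle$. It does not see $z$, so it has to take the second term from the model.

There is an exception. If the two actions are *tied* under $\theta$, the second term is zero and no model is needed. Comparisons of tied actions can therefore be weighted heavily without magnifying the model's error.

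Every action is tied with a mixture of the predicted best and worst actions. So, however large the context is, only one comparison needs the model: the difference $x$ of these two actions. We weight it by roughly the inverse of its predicted gap. The term taken from the model is then simply $\tilde{\mathbb E}[x]$. In a gradient method, this term matters only through its inner product with $u$, and convexity of the width shows that the resulting loss is $O(\epsilon)$.

To keep exploration cheap, the agent makes these comparisons within a window of plausibly optimal actions. The window must depend on the context in a Lipschitz way, with a constant free of $d$.

**The Window.** The learner keeps a *state* $(\Theta,S,c)$. Here $\Theta\subseteq\mathbb B$ is compact and convex with nonempty interior, $c\in\Theta$, and
$$0\prec S\preceq 8I,\qquad \|v\|_{S^{-1}}\le1\quad\text{for all }v\in\Theta-\Theta.\tag{3}$$
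For a context $A$, let $\Delta_\theta(a)=h_A(\theta)-\langle a,\theta\rangle$. The *scale* $s$ and the *window* $L$ of $A$ are
$$s=\max_{\theta\in\Theta,\ a,a'\in A}\big(4\|a-a'\|_S-\Delta_\theta(a)-\Delta_\theta(a')\big),\qquad L=\{a\in A:\Delta_c(a)\le s\}.\tag{4}$$
Note that $0\le s\le24$.

**The Probe.** Let $\xi$ be uniform on the unit sphere. Since $\mathbb E|\xi_1|\ge\sqrt{2/(\pi d)}$, the parameters
$$\ell=\lceil4\log_2T\rceil,\qquad\lambda=2^{19}\ell d,\qquad\kappa=\frac{4\lambda\bar d}{\mathbb E|\xi_1|}$$
satisfy $\kappa\le6\lambda\bar d\sqrt d$. The learner sends the state, a point $\theta\in\Theta$, and a fresh $\xi$.

The agent finds a maximizer $a^+$ and a minimizer $a^-$ of $\langle\cdot,\theta\rangle$ on $L$, and sets
$$x=a^+-a^-,\qquad b=\langle x,\theta\rangle,\qquad\sigma=s/\lambda,$$
$$Y=\{a-a':a,a'\in L,\ \langle a-a',\theta\rangle=0\}.$$
If $s=0$, the window is a single point and she plays it. Otherwise she takes a design $\mu$ on $Y$ and tosses a fair coin:

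- On heads, she takes $(a,a')=(a^+,a^-)$ and $\omega=\sigma/(\bar d(b+\sigma))$.
- On tails, she draws $y\sim\mu$, takes $a,a'\in L$ with $a-a'=y$, and sets $\omega=1$.

With $z=a-a'$, she plays
$$\frac{a+a'}2+\frac{\omega\|z\|_S}{2s}\,\mathrm{sign}\big(\langle\xi,S^{1/2}z\rangle\big)\,z.\tag{5}$$
This point lies between $a$ and $a'$ by Lemma 1(a) in Appendix A. From the returned bit, the learner forms
$$g=\kappa\,\hat r\,S^{-1/2}\xi-\tilde{\mathbb E}[x].\tag{6}$$

**The State Update.** After a phase with target accuracy $\gamma$ and average iterate $\bar\theta$, the learner sets
$$\rho(v)^2=\tilde{\mathbb E}\Big[\frac{W_L(v)^2}{s}\Big],\qquad\Theta'=\{\theta\in\Theta:\rho(\theta-\bar\theta)^2\le150\gamma\},\qquad c'=\bar\theta.\tag{7}$$
It then takes a design $\nu$ on $\Theta'-\Theta'$ and sets
$$G=d\,\mathbb E_{v\sim\nu}[vv^\top],\qquad(S')^{-1}=S^{-1}+\frac1{2\ell}G^{-1}.\tag{8}$$

**Algorithm Operation.** The target accuracy halves in each phase. Since $\epsilon$ is unknown, the learner may attempt an accuracy that the model cannot support. It therefore stops exploring if the rewards fall too far below a level $\underline v$ that it has already achieved. Let
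$$\Gamma=\kappa\sqrt{\lambda\ell/T},\quad m=\lfloor\log_2(1/\Gamma)\rfloor,\quad\gamma_k=2^{-k},\quad n_k=\lceil25\kappa^2\ell/\gamma_k^2\rceil,\quad H_k=10\lambda\gamma_kn_k.$$
If $m<1$, any policy may be used. The algorithm ends whenever round $T$ is completed.

> **Algorithm 1: Zero-bit learning with an approximate distribution**
>
> 1. Initialize $(\Theta,S,c)=(\mathbb B,8I,0)$ and $\underline v=-1$.
> 2. For $k=1,\dots,m$:
>    - **Probe.** Set $\theta_1=c$ and $\eta=1/(2\kappa\sqrt{n_k})$. For $i=1,\dots,n_k$, run the probe at $\theta_i$ and form $g_i$ by (6). Let $\theta_{i+1}$ be the projection of $\theta_i+\eta Sg_i$ onto $\Theta$ in the norm $\|\cdot\|_{S^{-1}}$.
>    - **Evaluate.** Let $\pi_k$ be the policy that draws $i\le n_k$ uniformly and plays greedily for $\theta_i$. Use it for $n_k$ rounds, and let $v_k$ be the average returned bit.
>    - **Update.** Set $\underline v\leftarrow\max\{\underline v,v_k-2\gamma_k\}$. Apply (7) and (8) with $\gamma=\gamma_k$ and $\bar\theta=n_k^{-1}\sum_{i\le n_k}\theta_i$.
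>
>    If at any round the sum of $\underline v-\hat r_t$ over the current phase exceeds $H_k$, abandon the phase and go to step 3.
> 3. In the remaining rounds, run Exp3 on the policies $\pi_k$ of the completed phases.

**Theorem 1.** *Algorithm 1 uses one bit per reward and zero bits per context, and does not take $\epsilon$ as input. Under Assumptions 1 and 2, for an absolute constant $C$,*
$$\mathbb E[R_T]\le C\big(\bar d\,d^2\sqrt T\log^2T+\epsilon T\big).$$

**Proof Outline.** We show that $\mathbb E_t\langle g,u\rangle$ controls both the regret of playing greedily for $\theta$ and the error $\rho(u)^2$, up to $O(\epsilon+\tilde{\mathbb E}[s]/\lambda)$. The gradient steps make its average at most $\gamma_k$. As long as $\gamma_k\ge200\epsilon$, the policy $\pi_k$ therefore has regret $O(\gamma_k)$, and the update keeps $\theta_\star$ in $\Theta$.

The update also maintains $\tilde{\mathbb E}[s]\le\lambda\gamma_k$, which bounds the cost of probing. The stopping rule handles the later phases. The dimension affects the length and cost of a phase, but never multiplies $\epsilon$. The full proof is in Appendix A. $\square$

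**Downlink Communication and Complexity.** A probe requires sending the state, which is more than the single vector sent in [1]. We treat expectations under the model as exact and make no claim about running time. The numerical constants are large, and we have not optimized them.

## IV. Lower Bounds with Approximately Known Context Distribution

Algorithm 1 asks more of the agents than greedy play. The next theorem shows that this is necessary. It also shows that the term $\epsilon\sqrt d\,T$ in [1, Corollary 1] is tight, up to logarithms, for the agents used there.

**Theorem 2.** *There are absolute constants $c_0,C>0$ such that the following holds for all $\epsilon\in(0,1]$ and $d\ge C\log^3T$. There is a model $\tilde{\mathcal P}$ for which every zero-bit protocol with greedy agents has*
$$\mathbb E[R_T]\ge c_0\,T\min\Big\{1,\frac{\epsilon\sqrt d}{\log^{3/2}T}\Big\}$$
*on some i.i.d. instance that satisfies Assumptions 1 and 2 and condition (1).*

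For example, take $\epsilon=1/\sqrt d$ and $T=d^8$. Greedy agents then lose $\Omega(1/\log^{3/2}d)$ per round, while Algorithm 1 loses $O(1/\sqrt d)$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1]$ and $d\ge2^{C\sqrt{\log T}}$. There is a model $\tilde{\mathcal P}$ for which every zero-bit protocol has*
$$\mathbb E[R_T]\ge\epsilon T\,2^{-C\sqrt{\log T}}$$
*on some i.i.d. instance with $K=2$ that satisfies Assumptions 1 and 2 and condition (1).*

**Proof Outline.** For Theorem 2, the context is generated by many nearly orthogonal vectors. A small perturbation makes all but one of them irrelevant to the reward, and a greedy policy can test only a few at a time. We round the context so that the perturbation also changes $X^\star$ very little. For Theorem 3, an $\epsilon$ fraction of the contexts is weighted so that the rewards depend on $\theta_\star$ only through high-degree Fourier coefficients of the policy. The full proofs are in Appendix B. $\square$

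## Appendix A. Proofs for Section III

### A. The window

Fix a state. By (3), $\|z\|_S\le3|z|$, and $|\langle z,v\rangle|\le\|z\|_S$ for $v\in\Theta-\Theta$. Let $a_c$ maximize $\langle\cdot,c\rangle$ on $A$. By (4),
$$\|a-a_c\|_S\le\frac{s+\Delta_c(a)}4\qquad\text{for all }a\in A.\tag{9}$$
A tilde marks the quantities that belong to a second context $\tilde A$.

**Lemma 1.**

(a) *For $a,a'\in L$ we have $\|a-a'\|_S\le s$. Hence $W_L\le s$ on $\Theta-\Theta$, and $W_L\le2s$ on $\Theta$.*

(b) *For $\theta,\theta'\in\Theta$, every maximizer of $\langle\cdot,2\theta-\theta'\rangle$ on $A$ lies in $L$.*

(c) *If $d_H(A,\tilde A)=\delta$, then $|s-\tilde s|\le28\delta$, and $|W_L(v)-W_{\tilde L}(v)|\le94\delta$ for all $v\in\Theta\cup(\Theta-\Theta)$.*

(d) *Let $s'$ be the scale of $A$ in a state with $\Theta'\subseteq\Theta$ and $S'\preceq S$. Then $s'\le\min\{s,8D\}$, where $D=\max_{a,a'\in L}\|a-a'\|_{S'}$.*

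*Proof.* (a) Taking $\theta=c$ in (4) gives $4\|a-a'\|_S\le3s$. For $\theta\in\Theta$ we then have $W_L(\theta)\le W_L(c)+W_L(\theta-c)\le2s$.

(b) Let $a$ be such a maximizer. Since $\langle a_c-a,2\theta-\theta'\rangle\le0$,
$$\Delta_c(a)\le\langle a_c-a,(c-\theta)+(\theta'-\theta)\rangle\le2\|a_c-a\|_S\le\frac{s+\Delta_c(a)}2.$$
Thus $\Delta_c(a)\le s$.

(c) In (4), replace $a,a'$ by their nearest points in $\tilde A$. The norm term changes by at most $24\delta$, and each gap by at most $2\delta$. By symmetry, $|s-\tilde s|\le28\delta$.

Now let $a\in L$, let $\tilde a$ be its nearest point in $\tilde A$, and put $E=\tilde\Delta_c(\tilde a)$. Then $E\le\tilde s+30\delta$. If $E\le\tilde s$, set $\hat a=\tilde a$. Otherwise set
$$\hat a=\tilde a+\tau(\tilde a_c-\tilde a),\qquad\tau=\frac{E-\tilde s}{E}\le\frac{30\delta}E.$$
In both cases $\hat a\in\tilde L$. In the second case, (9) gives $\|\tilde a_c-\tilde a\|_S\le E/2$, so $|\langle\tilde a_c-\tilde a,v\rangle|\le3E/2$ for the stated $v$. Since $|v|\le2$, we get $|\langle\hat a-a,v\rangle|\le45\delta+2\delta$. Hence $W_L(v)\le W_{\tilde L}(v)+94\delta$, and the reverse bound is symmetric.

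(d) The bound $s'\le s$ is immediate from (4), so we may assume $8D<s$. Fix $\theta\in\Theta'$. If $\Delta_\theta(a)\le s/2$, then by (9),
$$\Delta_c(a)\le\frac s2+\|a_c-a\|_S\le\frac s2+\frac{s+\Delta_c(a)}4,$$
so $a\in L$.

Let $a_\theta$ maximize $\langle\cdot,\theta\rangle$ on $A$. For any $a\in A$, it follows that both $a_\theta$ and $a_\theta+(a-a_\theta)/(1+2\Delta_\theta(a)/s)$ lie in $L$. Therefore
$$\|a-a_\theta\|_{S'}\le D\big(1+2\Delta_\theta(a)/s\big)\le D+\Delta_\theta(a)/4.$$
The triangle inequality gives $4\|a-a'\|_{S'}-\Delta_\theta(a)-\Delta_\theta(a')\le8D$ for all $a,a'\in A$. $\square$

### B. The probe

In this subsection $\theta,\theta_\star\in\Theta$ and $u=\theta_\star-\theta$. Define
$$J_A(\theta)=h_A(\theta+u)+h_A(\theta-u)-2h_A(\theta),\qquad\Psi_A(\theta)=J_A(\theta)+\frac{W_L(u)^2}s.$$
If $a$ is greedy for $\theta$, then
$$0\le h_A(\theta_\star)-\langle a,\theta_\star\rangle=h_A(\theta+u)+\langle a,\theta-u\rangle-2h_A(\theta)\le J_A(\theta).\tag{10}$$
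Since $|\theta|,|\theta+u|\le1$ and $|\theta-u|\le3$,
$$|J_A(\theta)-J_{\tilde A}(\theta)|\le6\,d_H(A,\tilde A).\tag{11}$$
Finally, let $M_A=0$ if $s=0$, and otherwise let
$$M_A=\frac{xx^\top}{b+\sigma}+\frac{\bar d}\sigma\,\mathbb E_{y\sim\mu}[yy^\top].$$

**Lemma 2.** *For every context with at most $K$ arms,*
$$u^\top M_A\theta_\star-\big(W_L(\theta_\star)-W_L(\theta)\big)\ge\frac{\Psi_A(\theta)}{25}-4\sigma.$$

*Proof.* By Lemma 1(b), $h_A$ and $h_L$ agree at $\theta$ and at $\theta\pm u$. If $s=0$, then $L$ is a point and both sides vanish. Assume $s>0$, and put
$$q=\langle x,u\rangle,\quad p=\langle x,\theta_\star\rangle=b+q,\quad\beta=b+\sigma,$$
$$w=\max_{y\in Y}|\langle y,u\rangle|,\qquad\Phi=\frac{q^2}{4\beta}+\frac{w^2}{2\sigma}.$$
Each $a\in L$ is tied with a point of the segment from $a^+$ to $a^-$. That is,
$$a=a^+-\tau x+y\qquad\text{for some }\tau\in[0,1],\ y\in Y.\tag{12}$$

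*Step 1: the left side is at least $\Phi-3\sigma$.* For $y\in Y$ we have $\langle y,\theta_\star\rangle=\langle y,u\rangle$. The set $Y$ spans at most $\bar d$ dimensions, so (2) gives
$$u^\top M_A\theta_\star\ge qp/\beta+w^2/\sigma.$$
By (12), $W_L(\theta_\star)\le|p|+2w$, while $W_L(\theta)=b$. The left side is therefore at least
$$F+\frac{w^2}\sigma-2w,\qquad\text{where }F=\frac{qp}\beta-|p|+b.$$
If $p\ge0$, then
$$F=\frac{q^2-\sigma q}\beta\ge\frac{q^2}{2\beta}-\frac\sigma2.$$
If $p<0$, then, using $b\ge b^2/\beta$,
$$F=\frac{p^2-\sigma|p|}\beta+b\ge\frac{p^2+b^2}{2\beta}-\frac\sigma2\ge\frac{q^2}{4\beta}-\frac\sigma2.$$
Together with $2w\le w^2/(2\sigma)+2\sigma$, this proves Step 1.

*Step 2: $\Psi_A(\theta)\le25\Phi+3\sigma$.* By (12),
$$h_L(\theta\pm u)\le\langle a^+,\theta\pm u\rangle+(\mp q-b)_++w.$$
Add the two inequalities and use $|q|\le q^2/(4\beta)+\beta$. This gives
$$J_A(\theta)\le(|q|-b)_++2w\le\Phi+3\sigma.$$
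Also $W_L(u)\le|q|+2w$ by (12). Since $\sigma\le s$ and $\beta\le3s$, we get $W_L(u)^2\le2q^2+8w^2\le24s\Phi$. This proves Step 2, and the two steps give the lemma. $\square$

**Lemma 3.** *In a probing round, $\|g\|_S\le2\kappa$ and*
$$\mathbb E_t\langle g,u\rangle\ge\frac{\tilde{\mathbb E}[\Psi_A(\theta)]}{25}-\frac{4\tilde{\mathbb E}[s]}\lambda-200\epsilon.$$

*Proof.* First, $\|g\|_S\le\kappa+6\le2\kappa$.

By rotation invariance, $\mathbb E[\xi\,\mathrm{sign}\langle\xi,v\rangle]=\mathbb E|\xi_1|\,v/|v|$. Condition on the context and on the pair chosen in (5), both of which are independent of $\xi$. Then
$$\mathbb E[\hat r\xi]=\frac{\omega\,\mathbb E|\xi_1|}{2s}\,S^{1/2}zz^\top\theta_\star.$$
Averaging over the pair gives $\mathbb E_t[\kappa\hat rS^{-1/2}\xi\mid A]=M_A\theta_\star$. This also holds when $s=0$.

Couple $A\sim\mathcal P_t$ with $\tilde A\sim\tilde{\mathcal P}$ so that $\delta=d_H(A,\tilde A)$ has mean at most $\epsilon$. Then $\mathbb E_t\langle g,u\rangle$ is the mean of $u^\top M_A\theta_\star-\langle\tilde x,u\rangle$. The vector $\tilde x$ may be far from $x$, but it is a difference of two points of $\tilde L$. So Lemma 1(c) gives
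$$\langle\tilde x,u\rangle=\langle\tilde x,\theta_\star\rangle-W_{\tilde L}(\theta)\le W_{\tilde L}(\theta_\star)-W_{\tilde L}(\theta)\le W_L(\theta_\star)-W_L(\theta)+188\delta.$$

On the convex set $\{0\le W\le s\}$, the partial derivatives of $W^2/s$ are bounded in absolute value by $2$ and $1$. By Lemma 1(a), Lemma 1(c) and (11), it follows that $|\Psi_A(\theta)-\Psi_{\tilde A}(\theta)|\le222\delta$. Lemma 2 now yields
$$u^\top M_A\theta_\star-\langle\tilde x,u\rangle\ge\frac{\Psi_{\tilde A}(\theta)}{25}-\frac{4\tilde s}\lambda-\Big(188+\frac{222}{25}+\frac{112}\lambda\Big)\delta.$$
The bracket is below $200$. Taking expectations completes the proof. $\square$

### C. One phase

Let $\Theta_k$ and $s_k$ denote the set and the scale used in phase $k$.

**Lemma 4.** *Every phase that is reached starts from a state that satisfies (3) and $\tilde{\mathbb E}[s_k]\le\lambda\gamma_k$. This holds whether or not $\theta_\star\in\Theta_k$.*

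*Proof.* The claim holds for $k=1$, since $s_1\le24$. Consider the update that ends phase $k$.

The function $\rho$ is a seminorm, and it is finite because $W_L(v)\le s\|v\|_{S^{-1}}$. Thus $\Theta'$ is compact and convex, and it contains a neighborhood of $\bar\theta$ relative to $\Theta$. It therefore has nonempty interior, and $G$ is invertible.

Let $v\in\Theta'-\Theta'$. The sets are nested, so (2) gives $v^\top G^{-1}v\le1$ for this update and for every earlier one. There are at most $m\le\ell$ updates. Hence $v^\top(S')^{-1}v\le4/8+\ell/(2\ell)=1$. Also $S'\preceq S\preceq8I$, which proves (3).

Next, $S'\preceq2\ell G$, so Lemma 1(d) gives
$$s_{k+1}^2\le128\,\ell d\;\mathbb E_{v\sim\nu}[W_L(v)^2].$$
By (7), $\rho(v)^2\le600\gamma_k$ on $\Theta'-\Theta'$. Hence
$$\tilde{\mathbb E}[s_{k+1}^2/s_k]\le76800\,\ell d\,\gamma_k\le\lambda\gamma_k/4.$$
Since $s_{k+1}=0$ whenever $s_k=0$, the Cauchy–Schwarz inequality gives
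$$(\tilde{\mathbb E}[s_{k+1}])^2\le\tilde{\mathbb E}[s_k]\;\tilde{\mathbb E}[s_{k+1}^2/s_k]\le(\lambda\gamma_k/2)^2.\qquad\square$$

Write $\mathrm{reg}_t=\mathbb E_t[h_{A_t}(\theta_\star)-\langle a_t,\theta_\star\rangle]$, which lies in $[0,1]$.

**Lemma 5.** *Suppose that $\gamma_k\ge200\epsilon$ and that phase $k$ starts with $\theta_\star\in\Theta_k$. Then $\mathrm{reg}_t\le3\lambda\gamma_k$ in each of its probing rounds. Moreover, outside an event of conditional probability at most $e^{-\ell}$, if the probing is completed then:*

(i) *the update (7) retains $\theta_\star$;*

(ii) *$\pi_k$ has expected one-round regret at most $151\gamma_k$ under every distribution within distance $\epsilon$ of $\tilde{\mathcal P}$.*

*Proof.* The played point lies in $L$, and so does an optimal point, by Lemma 1(b). By Lemmas 1 and 4,
$$\mathrm{reg}_t\le2\,\mathbb E_t[s_k]\le2(\lambda\gamma_k+28\epsilon)\le3\lambda\gamma_k.$$

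Put $n=n_k$ and $u_i=\theta_\star-\theta_i$. Projection does not increase the distance to $\theta_\star$, so
$$\|u_{i+1}\|_{S^{-1}}^2\le\|u_i\|_{S^{-1}}^2-2\eta\langle g_i,u_i\rangle+4\eta^2\kappa^2.$$
Summing and using $\|u_1\|_{S^{-1}}\le1$ gives $\sum_i\langle g_i,u_i\rangle\le2\kappa\sqrt n$.

Each summand lies in $[-2\kappa,2\kappa]$. By the Azuma–Hoeffding inequality, except with probability $e^{-\ell}$, the sum of their conditional means is at most
$$2\kappa\sqrt n+2\kappa\sqrt{2n\ell}\le5\kappa\sqrt{n\ell}\le n\gamma_k.$$
Lemmas 3 and 4 then give
$$\frac1n\sum_{i=1}^n\Big(\tilde{\mathbb E}[J_A(\theta_i)]+\rho(u_i)^2\Big)\le25(\gamma_k+4\gamma_k+200\epsilon)\le150\gamma_k.$$
Both terms are nonnegative. Convexity of $\rho^2$ gives $\rho(\theta_\star-\bar\theta)^2\le150\gamma_k$, which is (i). By (10) and (11), the regret in (ii) is at most $150\gamma_k+6\epsilon\le151\gamma_k$. $\square$

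### D. Proof of Theorem 1

By the choice of parameters, $\Gamma T=O(\bar d\,d^2\ell^2\sqrt T)$. It suffices to prove $\mathbb E[R_T]=O(\Gamma T+\epsilon T)$. Since $R_T\le T$, we may assume $\Gamma\le1/2$ and $200\epsilon\le1/2$.

Let $k_\star$ be the largest $k\le m$ with $\gamma_k\ge200\epsilon$, and put $\gamma_\star=\gamma_{k_\star}$. Using $n_k\le26\kappa^2\ell/\gamma_k^2$ and $\Gamma\le\gamma_m<2\Gamma$, we have
$$\gamma_\star\le\max\{2\Gamma,400\epsilon\},\qquad\sum_{k\le m}H_k\le\frac{520\lambda\kappa^2\ell}{\Gamma}=520\,\Gamma T.\tag{13}$$
Let $V=\tilde{\mathbb E}[h_A(\theta_\star)]$. Assumption 2 gives
$$|\mathbb E_t[\hat r_t]+\mathrm{reg}_t-V|\le\epsilon.\tag{14}$$

Let $\mathcal E$ be the event that no exceptional event of Lemma 5 occurs and that every interval $I$ of rounds satisfies
$$\Big|\sum_{t\in I}(\hat r_t-\mathbb E_t[\hat r_t])\Big|\le\sqrt{|I|\ell}.\tag{15}$$
By Azuma–Hoeffding and a union bound, $\Pr(\mathcal E^c)\le me^{-\ell}+2T^2e^{-2\ell}\le1/T$. We split the rounds into three groups and bound the first two on $\mathcal E$.

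*Phases $k\le k_\star$.* We show by induction that each such phase starts with $\theta_\star\in\Theta_k$ and $\underline v\le V$, and that it is not abandoned. The starting conditions hold for $k=1$.

Given these conditions, Lemma 5 shows that $\mathrm{reg}_t\le3\lambda\gamma_k$ throughout the phase, including the evaluation rounds. By (14) and (15), the running sum in the stopping rule is at most
$$2n_k(3\lambda\gamma_k+\epsilon)+\sqrt{2n_k\ell}\le H_k.$$
So the phase is not abandoned, and its values of $\mathrm{reg}_t$ sum to at most $H_k$. If it ends before the horizon, then $\theta_\star\in\Theta_{k+1}$. Since $\sqrt{\ell/n_k}\le\gamma_k$, Lemma 5(ii), (14) and (15) also give
$$V-155\gamma_k\le v_k-2\gamma_k\le V.$$
This completes the induction.

*Phases $k>k_\star$.* In these phases $\underline v\ge V-155\gamma_\star$, and the running sum never exceeds $H_k+1$. If the phase occupies the interval $I$, then (14) and (15) give
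$$\sum_{t\in I}\mathrm{reg}_t\le(155\gamma_\star+\epsilon)|I|+H_k+1+\sqrt{2n_k\ell}\le156\gamma_\star|I|+2H_k.$$

*Step 3.* With at most $m$ arms and $T$ rounds, the expected reward of Exp3 is at most $\sqrt{2Tm\ln m}$ below that of any fixed arm, even against an adaptive adversary [18, Theorem 3.1]. Condition on the history at the start of step 3. That history determines whether $\pi_{k_\star}$ is available and satisfies Lemma 5(ii), and on $\mathcal E$ it does both. For such histories, the expected regret of step 3 is at most $151\gamma_\star T+\sqrt{2Tm\ln m}$.

The failure events contribute $O(1)$. Adding the three groups and using (13) gives $\mathbb E[R_T]=O(\Gamma T+\epsilon T)$. $\square$

## Appendix B. Proofs for Section IV

Symbols introduced in this appendix are local to it. All instances have i.i.d. contexts and Bernoulli rewards. We use a standard change of measure.

**Lemma 6.** *Consider finitely many instances, indexed by $j$, and a class $\Pi$ of policies. Suppose that in instance $j$ each $\pi\in\Pi$ has expected reward $V_j(\pi)\in[1/4,3/4]$ and one-round regret at least $\Delta f_j(\pi)$, where $f_j(\pi)\in[0,1]$. Suppose also that for some $V_0:\Pi\to[0,1]$ and all $\pi\in\Pi$,*
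$$\operatorname{avg}_jf_j(\pi)\ge f,\qquad\operatorname{avg}_j\big(V_j(\pi)-V_0(\pi)\big)^2\le\eta.$$
*Then every zero-bit protocol that uses policies in $\Pi$ has $\mathbb E[R_T]\ge\Delta T(f-\sqrt{3T\eta})$ on some instance.*

*Proof.* Let $Q_j$ be the law of the policies and bits in instance $j$. Let $Q_0$ be their law when the bit in round $t$ has mean $V_0(\pi_t)$. The chain rule gives
$$\mathrm{KL}(Q_0\|Q_j)\le\frac{16}3\,\mathbb E_{Q_0}\sum_t\big(V_j(\pi_t)-V_0(\pi_t)\big)^2.$$
By Pinsker's and Jensen's inequalities, the total variation distance between $Q_0$ and $Q_j$ is at most $\sqrt{3T\eta}$ on average over $j$. The variable $T^{-1}\sum_tf_j(\pi_t)$ lies in $[0,1]$, and its $Q_0$-mean is at least $f$ on average over $j$. Its $Q_j$-mean is therefore at least $f-\sqrt{3T\eta}$ on average. $\square$

### A. Proof of Theorem 2

*The instances.* Let $N=100T$, $p=\ln N$, $p'=p/(p-1)$ and $\tau=2\sqrt{p/(d-1)}$. For large enough $C$ we have $e\tau\le1/(2p)$. Fix a unit vector $e_0$. There are unit vectors $x_1,\dots,x_N$ orthogonal to $e_0$ with $|\langle x_i,x_j\rangle|\le\tau$ for $i\ne j$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

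Put $\zeta=\min\{1/4,\epsilon/(32p\tau)\}$. The model is the single context
$$\tilde A=\Big\{\frac{e_0}{\sqrt2}+\zeta\sum_i\alpha_ix_i:\ \|\alpha\|_{p'}\le1\Big\}.$$
Since $\|\alpha\|_1\le N^{1/p}\|\alpha\|_{p'}=e\|\alpha\|_{p'}$, it lies in $\mathbb B$.

In instance $j$, we take $\theta_\star=(e_0+x_j)/\sqrt2$ and replace each $x_i$ with $i\ne j$ by $x_i-\langle x_i,x_j\rangle x_j$. The resulting context lies in $\mathbb B$, within Hausdorff distance $e\zeta\tau\le\epsilon$ of $\tilde A$. The action with coefficients $\alpha$ has mean reward $1/2+\zeta\alpha_j/\sqrt2\in[1/4,3/4]$.

*Condition (1).* Fix $\theta$. Let $t=(\langle x_i,\theta\rangle)_{i\le N}$, and let $t^{(j)}$ be the corresponding vector in instance $j$. Then
$$t^{(j)}_j=t_j,\qquad\|t^{(j)}-t\|_p\le e\tau|t_j|\le e\tau\|t\|_p.$$
If $t=0$, the greedy action is $e_0/\sqrt2$ in the model and in every instance, and we take its coefficients to be zero.

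Otherwise, let $\phi(z)=\mathrm{sign}(z)|z|^{p-1}$ act coordinatewise. The greedy coefficients are $\alpha=\phi(t/\|t\|_p)$ in the model and $\alpha^{(j)}=\phi(t^{(j)}/\|t^{(j)}\|_p)$ in instance $j$. For unit vectors $y,y'$ of $\ell_p$, the mean value theorem and Hölder's inequality give
$$\|\phi(y)-\phi(y')\|_{p'}\le(p-1)\big\|\max(|y|,|y'|)\big\|_p^{p-2}\|y-y'\|_p\le2p\|y-y'\|_p,$$
where the maximum and absolute values are coordinatewise. Our two normalized vectors differ by at most $2e\tau$ in $\ell_p$. Hence $\|\alpha^{(j)}-\alpha\|_1\le4e^2p\tau$, and
$$|X^\star(\theta)-\tilde X^\star(\theta)|\le\zeta(e\tau+4e^2p\tau)\le32\zeta p\tau\le\epsilon.$$

*The regret.* Since $t_j^{(j)}=t_j$ and $\|t^{(j)}\|_p\ge(1-\frac1{2p})\|t\|_p$,
$$|\alpha_j^{(j)}|\le\Big(1-\frac1{2p}\Big)^{-(p-1)}|\alpha_j|\le2|\alpha_j|.$$
Thus $\sum_j|\alpha_j^{(j)}|\le2e\le6$. The one-round regret in instance $j$ is $\sqrt2\,\zeta f_j$, where $f_j=(1-\alpha_j^{(j)})/2$.

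Lemma 6 applies to the greedy policies with $V_0=1/2$, $f=1/2-3/N$ and $\eta=1/N$. It gives $\mathbb E[R_T]\ge0.4\,\zeta T$ on some instance. Since $p\tau=O(\log^{3/2}T/\sqrt d)$, the theorem follows. $\square$

### B. Proof of Theorem 3

As in [16], we reweight the Boolean cube to hide the low-degree Fourier coefficients of a conjunction.

*The instances.* Let $k$ be the smallest even integer with $k\ge\max\{6,\sqrt{\log_2T}\}$, and let $n=k4^k$. For large enough $C$ we have $d\ge n+2$. We use two coordinate vectors $e_0,e_1$, and $n$ further coordinates that hold a vector $z\in\{\pm1\}^n$. Below, $\mathbb E_z$ is expectation over uniform $z$.

For a $k$-element set $J$ of these $n$ coordinates, put $\bar z_J=\frac1k\sum_{i\in J}z_i$ and $\chi_J=\prod_{i\in J}z_i$, and define
$$\psi_J=1-\frac1k-\bar z_J,\qquad F_J=1-\frac1k-\chi_J\bar z_J.$$
Both functions equal $-1/k$ when $z_i=1$ for all $i\in J$. Since $k$ is even, both lie in $[1/k,2]$ at every other $z$. So $F_J/\psi_J\in(0,2k]$, and this ratio equals $1$ when $\chi_J=1$. Hence $Z=\mathbb E_z[F_J/\psi_J]$ lies in $[1/2,2k]$. It does not depend on $J$.

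The model is the one-point context $\{e_0/\sqrt2\}$. Instance $J$ presents this context with probability $1-\epsilon$. Otherwise it draws $z$ with density $F_J/(Z\psi_J)$ relative to the uniform distribution, and presents the two arms
$$\frac{e_0}{\sqrt2}\pm\frac{e_1+z}{4\sqrt n}.$$
Its parameter is
$$\theta_\star=\frac{e_0}{\sqrt2}+\frac12\Big(\big(1-\tfrac1k\big)e_1-\tfrac1k\mathbf 1_J\Big).$$
All these vectors lie in $\mathbb B$. The two mean rewards are $1/2\pm\beta\psi_J(z)\in[1/4,3/4]$, where $\beta=1/(8\sqrt n)$. Both arms are within distance $1$ of $e_0/\sqrt2$, so Assumption 2 and condition (1) hold.

*The information.* Describe a policy by the expected sign $\pi(z)\in[-1,1]$ of the arm it pulls. Its expected reward is $V_J(\pi)=\frac12+\frac{\epsilon\beta}Z\mathbb E_z[\pi F_J]$. Take $V_0(\pi)=\frac12+\frac{\epsilon\beta}Z(1-\frac1k)\mathbb E_z[\pi]$. Then
$$V_0(\pi)-V_J(\pi)=\frac{\epsilon\beta}{Z}\cdot\frac1k\sum_{i\in J}\mathbb E_z[\pi\chi_{J\setminus\{i\}}].$$
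By Jensen's inequality and Parseval's identity, the square of this difference, averaged over $J$, is at most
$$\eta=\binom n{k-1}^{-1}\le4^{-k(k-1)}.$$
Since $T\le2^{k^2}$ and $k\ge6$, we get $\sqrt{3T\eta}\le2^{-k-3}$.

*The regret.* The one-round regret is
$$\frac{\epsilon\beta}Z\,\mathbb E_z\big[|F_J|-\pi F_J\big]\ge\frac{\epsilon\beta}{k^2}f_J(\pi),\qquad f_J(\pi)=\mathbb E_z\Big[\frac{1-\pi\,\mathrm{sign}F_J}2\Big].$$
Let $P(z)$ be the fraction of sets $J$ with $F_J(z)<0$. Then $\operatorname{avg}_Jf_J(\pi)\ge\mathbb E_z[\min\{P,1-P\}]\ge\mathbb E_z[P-P^2]$. We have $\mathbb E_z[P]=2^{-k}$. For independent uniform sets $J,J'$, we also have
$$\mathbb E_z[P^2]=\mathbb E\big[2^{-|J\cup J'|}\big]\le\tfrac34\,2^{-k}.$$
So Lemma 6 applies to all policies with $f=2^{-k-2}$. On some instance,
$$\mathbb E[R_T]\ge\frac{\epsilon\beta}{k^2}\,2^{-k-3}\,T=\epsilon T\,k^{-5/2}\,2^{-2k-6}.$$
Since $k=O(\sqrt{\log T})$, the theorem follows. $\square$
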